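# Hybrid projection methods for cutter mappings without uniform convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smooth, strictly convex, and reflexive Banach spaces in which the hybrid projection theorem of Aoyama and Kohsaka for cutter mappings of type (P) holds. The exact condition is strictly weaker than uniform convexity, but it implies superreflexivity. We then replace the metric projection by a nonconstructive selection which is nearest up to a prescribed factor $\lambda>1$. The resulting method keeps two half-spaces and converges strongly to a $\lambda$-nearest common fixed point in every smooth reflexive space, under a norm closedness condition in place of demiclosedness. Under a demiclosedness condition, an explicit variant converges to the nearest common fixed point in every smooth, strictly convex, and reflexive space with the Kadec–Klee property.

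*2020 Mathematics Subject Classification.* 47J25, 47H09, 46B20.

*Key words and phrases.* Cutter mapping of type (P), hybrid method, reflexive Banach space, subgradient projection, uniform convexity.

## 1. Introduction

This paper has two purposes. One is to find the exact geometric condition under which the hybrid projection method converges. The other is to obtain methods with two half-spaces which converge when that condition fails.

Let $C$ be a nonempty closed convex subset of a smooth Banach space $E$ with duality mapping $J$. Following Kimura and Saejung [13], we call $T\colon C\to E$ a *cutter mapping of type (P)* if its fixed point set $\mathcal F(T)$ is nonempty and
$$\langle Tw-z,J(w-Tw)\rangle\ge0\qquad(w\in C,\ z\in\mathcal F(T)).$$
Let $\{T_n\}$ be a sequence of such mappings with $F=\bigcap_n\mathcal F(T_n)\ne\emptyset$. If $E$ is strictly convex and reflexive and $x\in E$, the *hybrid method* is given by $x_1=P_C(x)$ and
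$$
\begin{cases}
C_n=\{z\in C:\langle T_nx_n-z,J(x_n-T_nx_n)\rangle\ge0\};\\
D_n=\{z\in C:\langle x_n-z,J(x-x_n)\rangle\ge0\};\\
x_{n+1}=P_{C_n\cap D_n}(x),
\end{cases}\tag{1.1}
$$
where $P_A$ is the metric projection onto $A$. The method goes back to Haugazeau [9]; see [4] for Hilbert spaces, [5] for Bregman distances, and [16] for a recent stochastic version in Hilbert spaces.

Extending [2], Aoyama and Kohsaka [1, Theorem 4.1] proved that $x_n\to P_F(x)$ if $E$ is uniformly convex and $\{T_n\}$ satisfies the demiclosedness condition (Z2) recalled in Section 2. They also treated the shrinking projection method of [19], for which the Kadec–Klee property and the weaker norm closedness condition (Z3) suffice [1, Theorem 4.3]. See [3, 10, 12] for related results. The shrinking method retains every half-space it generates, whereas (1.1) retains two. To our knowledge, the earlier strong convergence theorems with two half-spaces require both an assumption of uniform convexity type and a form of demiclosedness.

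We obtain the following results.

- **The exact range of (1.1)** (Theorem 4.2). Let $E$ be smooth, strictly convex, and reflexive. Then (1.1) converges to $P_F(x)$ for all data satisfying (Z2) if and only if $E$ is *visibly uniformly convex*, a property defined in Section 3. It is strictly weaker than uniform convexity and implies superreflexivity. The Kadec–Klee property is not enough, even for a single subgradient projection on a renorming of $\ell^2$ (Example 7.2).

- **Two half-spaces in every smooth reflexive space** (Theorem 5.3). For each $\lambda>1$, there is a selection $\Pi(A)\in A$ with $\|\Pi(A)-x\|\le\lambda\,d(x,A)$ such that $x_{n+1}=\Pi(C_n\cap D_n)$ converges strongly to $\Pi(F)$ under (Z3) alone. Here $D_{n+1}$ is given by a convex combination of the inequalities defining $C_n$ and $D_n$. Strict convexity, the Kadec–Klee property, and demiclosedness are all dispensed with, and reflexivity is necessary (Proposition 5.4). In exchange, $\Pi$ is obtained by transfinite induction, and the limit is nearest only up to the factor $\lambda$.

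- **The nearest point in Kadec–Klee spaces** (Theorem 6.2). An explicit variant of (1.1), with finite inner loops, converges to $P_F(x)$ in every smooth, strictly convex, and reflexive space with the Kadec–Klee property. It assumes a demiclosedness condition (D) instead of (Z2).

The transfinite removal of small slices in Section 5 is borrowed from the work on point-slice games by Deville and Matheron [7], Procházka [17], and Deville and Madiedo [6]. Merging cuts by convex combination, and alternating trial steps with accepted steps, are familiar from bundle methods [14].

Section 2 collects notation and known facts. Section 3 studies visible uniform convexity. Sections 4, 5, and 6 contain the three convergence theorems, and Section 7 deals with subgradient projections.

## 2. Preliminaries

All Banach spaces are real and nonzero. We write $S_E$ and $B_E$ for the unit sphere and the closed unit ball of $E$, $\to$ and $\rightharpoonup$ for strong and weak convergence, and $d(x,A)$ for the distance from $x$ to $A$. In a smooth space, $Jx$ is the unique functional with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The *Kadec–Klee property* means that $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

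Let $E$ be smooth, strictly convex, and reflexive. Then $J$ is bijective, and $J^{-1}$ is norm continuous if $E$ has the Kadec–Klee property. For a nonempty closed convex set $A$ and $z\in A$, we have
$$z=P_A(x)\iff\langle z-y,J(x-z)\rangle\ge0\ \text{ for all }y\in A;\tag{2.1}$$
see [18]. In particular, $P_A$ is a cutter mapping of type (P).

We write $\hat{\mathcal F}(T)$ for the set of weak limits of sequences $\{z_n\}$ with $z_n-Tz_n\to0$. The following conditions concern a sequence $\{T_n\}$ with common fixed point set $F$.

- **(Z2)** If $\{z_n\}\subset C$ is bounded, $z_n-T_nz_n\to0$, and $z_n-z_{n+1}\to0$, then all weak cluster points of $\{z_n\}$ lie in $F$.
- **(Z3)** If $\{z_n\}\subset C$, $z_n\to u$, and $z_n-T_nz_n\to0$, then $u\in F$.
- **(D)** If $\{z_n\}\subset C$, $z_n\rightharpoonup u$, and $z_n-T_iz_n\to0$ for each fixed $i$, then $u\in F$.

Clearly (Z2) implies (Z3), and (D) holds if $\hat{\mathcal F}(T_i)=\mathcal F(T_i)$ for every $i$.

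We use the following known results.

**Lemma 2.1** ([1, Lemma 3.2 and Theorem 4.1 (i)]). *A cutter mapping of type (P) on a closed convex subset of a smooth Banach space has a closed convex fixed point set. If $E$ is smooth, strictly convex, and reflexive, then (1.1) is well defined and $F\subset C_n\cap D_n$ for all $n$.*

An *$\varepsilon$-tree* is a finite dyadic tree of vectors in which every nonterminal node is the midpoint of its two successors, and these are at least $\varepsilon$ apart.

**Theorem 2.2** ([8, 11]). *A Banach space $Y$ is superreflexive, that is, has an equivalent uniformly convex norm, if and only if for each $\varepsilon>0$ the heights of the $\varepsilon$-trees in $B_Y$ are bounded.*

**Theorem 2.3** ([15, 20]). *A weakly compact convex subset of a Banach space is the closed convex hull of its strongly exposed points.*

Two elementary facts will also be needed. In a smooth space,
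$$\langle y-z,J(w-y)\rangle\ge0\ \Longrightarrow\ \|w-y\|\le\|w-z\|,\tag{2.2}$$
because the hypothesis gives $\|w-y\|^2\le\langle w-z,J(w-y)\rangle$.

**Lemma 2.4.** *Let $E$ be strictly convex and reflexive with the Kadec–Klee property, and let $F\subset E$ be nonempty, closed, and convex. If $\limsup_n\|x_n-x\|\le d(x,F)$ and all weak cluster points of $\{x_n\}$ lie in $F$, then $x_n\to P_F(x)$.*

*Proof.* By weak lower semicontinuity of the norm, every weak cluster point equals $P_F(x)$. Hence $x_n-x\rightharpoonup P_F(x)-x$, and the norms converge as well. □

## 3. Fundamental properties of visibly uniformly convex spaces

In this section, we introduce the geometric condition and compare it with the classical ones.

A smooth Banach space $E$ is called *visibly uniformly convex* if $u_n-v_n\to0$ whenever $p\in E$ and $u_n,v_n\in S_E$ satisfy
$$\langle p,Ju_n\rangle\ge1\ \text{ for all }n\qquad\text{and}\qquad\langle v_n,Ju_n\rangle\to1.$$
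The set $\{u\in S_E:\langle p,Ju\rangle\ge1\}$ is the part of the sphere visible from $p$. Without the requirement involving $p$, this is the definition of uniform convexity in an equivalent form. Thus every smooth uniformly convex space is visibly uniformly convex.

**Lemma 3.1.** *A visibly uniformly convex space $E$ is strictly convex, has the Kadec–Klee property, and is superreflexive.*

*Proof.* Taking $u_n=p=u\in S_E$ shows that $v_n\to u$ whenever $v_n\in S_E$ and $\langle v_n,Ju\rangle\to1$. This gives the first two assertions.

Fix $e\in S_E$ and put $Y=\ker Je$ and $N(y)=\|e+y\|$. Then $1\le N\le3/2$ on $\frac12B_Y$. Let $y_n,y_n'\in\frac12B_Y$ have midpoints $m_n$, and suppose that
$$N(y_n)+N(y_n')-2N(m_n)\to0.$$
Let $u_n,v_n,v_n'$ be the normalizations of $e+m_n$, $e+y_n$, $e+y_n'$. Then $\langle e,Ju_n\rangle\ge N(m_n)-\|m_n\|\ge1/2$. The displayed quantity equals
$$N(y_n)\bigl(1-\langle v_n,Ju_n\rangle\bigr)+N(y_n')\bigl(1-\langle v_n',Ju_n\rangle\bigr).$$
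The definition with $p=2e$ therefore gives $v_n-v_n'\to0$. Applying $Je$, we get $1/N(y_n)-1/N(y_n')\to0$, and hence $y_n-y_n'\to0$.

Consequently, for each $\varepsilon>0$ there is $\delta>0$ such that
$$\max\{N(y),N(y')\}\ge N\bigl((y+y')/2\bigr)+\delta$$
whenever $y,y'\in\frac12B_Y$ and $\|y-y'\|\ge\varepsilon$. Following the successor with the larger value of $N$, we see that an $\varepsilon$-tree in $\frac12B_Y$ has height at most $1/(2\delta)$. By Theorem 2.2, $Y$ is superreflexive, and so is $E=Y\oplus\mathbb Re$. □

The next lemma joins the nearly flat parts of the sphere into a single path.

**Lemma 3.2.** *Let $E$ be smooth, strictly convex, and reflexive, but not visibly uniformly convex. Then there exist $p\in E$ and $\{w_n\}\subset S_E$ such that $\theta_n=\langle w_{n+1},Jw_n\rangle\in(0,1)$ and $\langle p,Jw_n\rangle\ge1$ for all $n$, and*
$$\sum_n(1-\theta_n)<\infty,\qquad w_n-w_{n+1}\not\to0.$$

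*Proof.* There are $p_0\in E$, $\varepsilon>0$, and $u_k,v_k\in S_E$ such that $\langle p_0,Ju_k\rangle\ge1$, $\|u_k-v_k\|\ge\varepsilon$, and
$$t_k=(1-\langle v_k,Ju_k\rangle)^{1/2}\to0.$$
Strict convexity gives $t_k>0$. Passing to a subsequence, we assume that $t_k\le\min\{2^{-k},\varepsilon/2,1/(4\|p_0\|)\}$.

Choose $g_k\in S_{E^*}$ with $\langle v_k-u_k,g_k\rangle\ge\varepsilon$. Put $\xi_k=Ju_k+t_kg_k$ and $u_k'=J^{-1}(\xi_k/\|\xi_k\|)$. Then
$$1+t_k\langle u_k',g_k\rangle\ge\langle u_k',\xi_k\rangle\ge\langle v_k,\xi_k\rangle=1-t_k^2+t_k\langle v_k,g_k\rangle,$$
so $\|u_k'-u_k\|\ge\varepsilon-t_k\ge\varepsilon/2$. Also $\|Ju_k'-Ju_k\|\le2t_k$. Hence all $u_k$ and $u_k'$ belong to
$$V=\{u\in S_E:\langle p,Ju\rangle\ge1\},\qquad p=2p_0.$$

For $u,u'\in V$ and $N\in\mathbb N$, put
$$\eta_j=(1-j/N)Ju+(j/N)Ju',\qquad y_j=J^{-1}(\eta_j/\|\eta_j\|)\qquad(0\le j\le N).$$
Since $\langle p,\eta_j\rangle\ge1$, we have $1/\|p\|\le\|\eta_j\|\le1$ and $y_j\in V$. Since $\langle y_{j+1}-y_j,\eta_{j+1}\rangle\ge0$, we also have
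$$\frac{1-\langle y_{j+1},Jy_j\rangle}{\|p\|}\le\langle y_j-y_{j+1},\eta_j\rangle\le\frac1N\langle y_{j+1}-y_j,Ju'-Ju\rangle.$$
Summation gives
$$\sum_{j<N}\bigl(1-\langle y_{j+1},Jy_j\rangle\bigr)\le\frac{2\|p\|\,\|Ju'-Ju\|}{N}.\tag{3.1}$$

Join $u_k$ to $u_k'$ with $N=1$, and $u_k'$ to $u_{k+1}$ with $N=2^k$. In both cases the right side of (3.1) is at most $4\|p\|2^{-k}$. Concatenate these paths and delete consecutive repetitions, so that $\theta_n<1$. Finally, discard an initial segment so that $\theta_n>0$. □

We now construct two norms on $\ell^2$. Let $e_0,e_1,\dots$ be the unit vectors and $|\cdot|$ the usual norm. For $k\ge1$ and $\tau\in\{0,1/5\}$, put
$$m_k=10^{k^2},\qquad\psi_k(t)=\bigl(\max\{2|t|-1,0\}\bigr)^{m_k/2-1},$$
$$\Psi(z)=|z|^2+\sum_{k\ge1}\psi_k(z_k+\tau z_0).$$

**Lemma 3.3.** *The set $\{\Psi\le17/4\}$ is the unit ball of an equivalent norm on $\ell^2$. The resulting space $E_\tau$ is strictly convex, has the Kadec–Klee property, and has a Fréchet differentiable norm. It is not uniformly convex. The space $E_0$ is visibly uniformly convex.*

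*Proof.* On the open ball $\{|z|<5/2\}$ we have $\tau|z_0|<1/2$, so the sum defining $\Psi$ is locally finite there. Thus $\Psi$ is even, convex, and continuously differentiable on this ball. Moreover,
$$\{|z|\le1/3\}\subset\{\Psi\le17/4\}\subset\{|z|\le\sqrt{17}/2\}.$$
We obtain an equivalent norm with unit sphere $\{\Psi=17/4\}$.

On this sphere, convexity gives $\sigma(u):=\langle u,\Psi'(u)\rangle\ge17/4$. By the implicit function theorem, the norm is Fréchet differentiable away from $0$ and $Ju=\Psi'(u)/\sigma(u)$. Since $\Psi-|\cdot|^2$ is convex, all unit vectors $u,v$ satisfy
$$|u-v|^2\le\langle u-v,\Psi'(u)\rangle=\sigma(u)\bigl(1-\langle v,Ju\rangle\bigr).\tag{3.2}$$
This gives strict convexity and the Kadec–Klee property.

For $n\ge1$, put $w_n=e_n+e_{n+1}-\frac12e_{n+2}$. Then $\Psi(w_n)=17/4$ and
$$Jw_n=\frac{m_ne_n+m_{n+1}e_{n+1}-e_{n+2}+\tau(m_n+m_{n+1}-4)e_0}{m_n+m_{n+1}+1/2}.\tag{3.3}$$
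Hence $\theta_n=\langle w_{n+1},Jw_n\rangle$ satisfies
$$0<1-\theta_n=\frac{m_n+3/2}{m_n+m_{n+1}+1/2}\le2\cdot10^{-2n-1}.\tag{3.4}$$
As $|w_n-w_{n+1}|\ge1$, the space is not uniformly convex.

Let $\tau=0$, and let $u_n$ be unit vectors with $\langle p,Ju_n\rangle\ge1$. Each fixed coordinate of $\Psi'(u)$ is bounded on the unit sphere. If $\sigma(u_n)\to\infty$ along a subsequence, then $Ju_n$ tends to $0$ coordinatewise, hence weakly, along that subsequence. This contradicts $\langle p,Ju_n\rangle\ge1$. So $\{\sigma(u_n)\}$ is bounded, and (3.2) shows that $E_0$ is visibly uniformly convex. □

## 4. The hybrid method with metric projections

In this section, we characterize the spaces in which [1, Theorem 4.1] holds. We begin by realizing certain paths as orbits of (1.1).

**Lemma 4.1.** *Let $E$ be smooth, strictly convex, and reflexive. Let $w_n\in S_E$ satisfy $\theta_n=\langle w_{n+1},Jw_n\rangle\in(0,1)$ and $\sum_n(1-\theta_n)<\infty$. Put*
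$$r_1=1,\quad r_{n+1}=r_n/\theta_n,\quad H_n=\{z:\langle z,Jw_n\rangle\ge r_n\},\quad y_1=0,\quad y_{n+1}=r_nw_n.$$
*Then $\{r_n\}$ increases to a finite limit and $y_n\notin H_n$. If $T_n\colon E\to E$ satisfies $T_ny_n=P_{H_n}(y_n)$ for all $n$, then (1.1) with $C=E$ and $x=0$ gives $x_n=y_n$ and $C_n=H_n$.*

*Proof.* The product $\prod_n\theta_n$ is positive, so $\{r_n\}$ is bounded. Since $\|y_n\|<r_n$, the number $d_n=r_n-\langle y_n,Jw_n\rangle$ is positive, and $P_{H_n}(y_n)=y_n+d_nw_n$.

We have $x_1=y_1$. If $x_n=y_n$, then $C_n=H_n$, while $D_n=E$ for $n=1$ and $D_n=H_{n-1}$ for $n\ge2$. The point $P_{H_n}(0)=r_nw_n$ lies in $D_n$, because $r_n\theta_{n-1}=r_{n-1}$ for $n\ge2$. Thus $x_{n+1}=y_{n+1}$. □

**Theorem 4.2.** *Let $E$ be a smooth, strictly convex, and reflexive Banach space. The following are equivalent:*

(i) *$E$ is visibly uniformly convex;*

(ii) *for every nonempty closed convex $C\subset E$, every $x\in E$, and every sequence $\{T_n\}$ of cutter mappings of type (P) of $C$ into $E$ with $F\ne\emptyset$ and (Z2), the sequence (1.1) converges strongly to $P_F(x)$;*

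(iii) *for $C=E$, $x=0$, and every such $\{T_n\}$, the sequence (1.1) has a weak cluster point in $F$.*

*Proof.* We first show that (i) implies (ii). Put $\rho_n=\|x_n-x\|$. By Lemma 2.1 and the definition of $D_n$,
$$\langle z-x,J(x_n-x)\rangle\ge\rho_n^2\qquad(z\in F\cup\{x_{n+1}\}).\tag{4.1}$$
Hence $\{\rho_n\}$ is nondecreasing and bounded by $d(x,F)$.

We claim that $x_n-x_{n+1}\to0$. This is trivial if every $\rho_n$ is zero. Otherwise fix $m$ with $\rho_m>0$, take $z\in F$, and put $p=(z-x)/\rho_m$. For $n\ge m$, the vectors $u_n=(x_n-x)/\rho_n$ satisfy, by (4.1),
$$\langle p,Ju_n\rangle\ge1,\qquad1\ge\langle u_{n+1},Ju_n\rangle\ge\rho_n/\rho_{n+1}\to1.$$
Thus $u_n-u_{n+1}\to0$, and the claim follows.

Since $x_{n+1}\in C_n$, (2.2) gives $x_n-T_nx_n\to0$. By (Z2), all weak cluster points of $\{x_n\}$ lie in $F$. Lemmas 3.1 and 2.4 now give (ii).

Clearly (ii) implies (iii). Suppose finally that (i) fails. Take $p$ and $\{w_n\}$ from Lemma 3.2, and use the notation of Lemma 4.1. Put $r=\lim_nr_n$ and $q=2rp$. Then $q\in H_n$ for all $n$, $\|q\|\ge2r$, and $\|y_n\|<r$. Define
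$$T_ny_n=P_{H_n}(y_n),\qquad T_nz=q\quad(z\ne y_n).$$
We have $\mathcal F(T_n)=\{q\}$. The cutter inequality is trivial at $z\ne y_n$, and it follows from (2.1) at $y_n$.

To verify (Z2), suppose that $z_n-T_nz_n\to0$ and $z_n-z_{n+1}\to0$. For all large $n$, either $z_n=y_n$ or $\|z_n-q\|<r/3$. Since $\|y_n-q\|>r$, the same alternative holds for all large $n$. The first is impossible, because $y_n-y_{n+1}\not\to0$. Thus $T_nz_n=q$ eventually, and $z_n\to q$.

By Lemma 4.1, (1.1) generates $\{y_n\}$. Its weak cluster points have norm at most $r$, so none equals $q$. Therefore (iii) fails. □

By Lemma 3.3, Theorem 4.2 properly extends [1, Theorem 4.1]. By Lemma 3.1, no smooth and strictly convex renorming makes (ii) true in a reflexive space which is not superreflexive.

## 5. A hybrid method in reflexive Banach spaces

In this section, we remove all assumptions of convexity on the norm, together with demiclosedness. The metric projection selects the point at which a growing ball first meets a set. We insert further convex sets between the balls of radii $\lambda^j$, in such a way that a bounded increasing sequence of these sets must become constant.

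Let $E$ be reflexive, and fix $x\in E$ and $\lambda>1$. Put
$$\mathcal K_0=\{\emptyset,\{x\}\}\cup\{x+\lambda^jB_E:j\in\mathbb Z\}.$$
A family $\mathcal K\supset\mathcal K_0$ of bounded closed convex sets is called a *scale* if:

- (S1) it is totally ordered by inclusion;
- (S2) it contains the intersection of each of its nonempty subfamilies;
- (S3) each nonempty subfamily with bounded union has a largest member.

The family $\mathcal K_0$ is a scale. By (S3), each nonempty member $K$ of a scale properly contains a largest member, which we denote by $K^-$. The scale has *mesh at most $\delta$* if $\operatorname{diam}(K\setminus K^-)\le\delta$ for every nonempty $K$ in it.

**Lemma 5.1.** *For each $\delta>0$, every scale $\mathcal K$ is contained in a scale of mesh at most $\delta$.*

*Proof.* Fix a nonempty $K\in\mathcal K$. We define closed convex sets $K_\alpha\supset K^-$ by transfinite induction, starting with $K_0=K$ and taking intersections at limit ordinals.

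Suppose that $K_\alpha\ne K^-$. By Theorem 2.3, $K_\alpha$ has a strongly exposed point $v$ outside the closed convex set $K^-$. Hence there is an open half-space $G\ni v$ such that $K_\alpha\cap G$ has diameter at most $\delta$ and misses $K^-$. Put $K_{\alpha+1}=K_\alpha\setminus G$. The sets decrease strictly, so $K_{\beta(K)}=K^-$ for some ordinal $\beta(K)$, where we stop.

Let $\mathcal K'$ consist of $\emptyset$ and all sets $K_\alpha$ with $\emptyset\ne K\in\mathcal K$ and $\alpha<\beta(K)$. Then $\mathcal K\subset\mathcal K'$. Call $K$ the *parent* of $K_\alpha$. If $L\subsetneq K$ are parents, then
$$L_\gamma\subset L\subset K^-\subsetneq K_\alpha\qquad(\gamma<\beta(L),\ \alpha<\beta(K)).\tag{5.1}$$
This proves (S1) and the uniqueness of the parent.

For (S2) and (S3), it suffices to consider a subfamily of nonempty sets. If there is a smallest parent $K$, the intersection of the subfamily is $K_\gamma$, where $\gamma\le\beta(K)$ is the supremum of the indices occurring with that parent. Otherwise, by (5.1), the intersection equals that of the parents. This proves (S2).

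If the subfamily lies in a ball $B\in\mathcal K_0$, then so do its parents, since $B\subsetneq K$ would give $B\subset K^-\subsetneq K_\alpha$. Take the largest parent, and then the least index occurring with it. This proves (S3).

Finally, the largest member of $\mathcal K'$ properly contained in $K_\alpha$ is $K_{\alpha+1}$, so the mesh is at most $\delta$. □

Fix scales $\mathcal K_1\subset\mathcal K_2\subset\cdots$ such that $\mathcal K_k$ has mesh at most $1/k$. For a nonempty closed convex set $A$, let $[A]_k$ be the intersection of all members of $\mathcal K_k$ which meet $A$. By (S1), (S2), and weak compactness, $[A]_k$ is the smallest member of $\mathcal K_k$ which meets $A$. In particular,
$$\emptyset\ne A\cap[A]_k\subset[A]_k\setminus[A]_k^-,\tag{5.2}$$
where the predecessor is taken in $\mathcal K_k$.

The closed sets $A\cap[A]_k$ decrease with $k$, and their diameters tend to zero. We define $\Pi(A)$ to be their unique common point. The mapping $\Pi$ depends only on $E$, $x$, $\lambda$, and the fixed scales.

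**Lemma 5.2.** *Let $A$, $A'$, and $C$ be nonempty closed convex sets. Then the following hold:*

(i) *$\Pi(A)\in A$ and $\|\Pi(A)-x\|\le\lambda\,d(x,A)$;*

(ii) *if $A\subset A'$, then $[A']_k\subset[A]_k$ for all $k$;*

(iii) *if $[A]_n=[A']_n$, then $[A]_k=[A']_k$ for all $k\le n$;*

(iv) *if $A=\{z\in C:a(z)\le0,\ c(z)\le0\}$ with $a$ and $c$ continuous and affine, then for each $n$ there is $t\in[0,1]$ such that $D=\{z\in C:ta(z)+(1-t)c(z)\le0\}$ satisfies $[D]_n=[A]_n$.*

*Proof.* If $x\in A$, then $[A]_1=\{x\}$. Otherwise choose $j$ with $d(x,A)<\lambda^j\le\lambda\,d(x,A)$. Then $[A]_1\subset x+\lambda^jB_E$. This proves (i), and (ii) is immediate.

A member of $\mathcal K_n$ meets $A$ exactly when it contains $[A]_n$. Since $\mathcal K_k\subset\mathcal K_n$, this gives (iii).

For (iv), put $L=C\cap[A]_n^-$. If $L$ is empty, take any $t$. Otherwise $\{(a(z),c(z)):z\in L\}$ is a compact convex subset of $\mathbb R^2$ disjoint from $(-\infty,0]^2$. Strict separation gives $t\in[0,1]$ with $ta+(1-t)c>0$ on $L$. In either case, $D$ contains $A$ and misses $[A]_n^-$. Hence $[D]_n=[A]_n$. □

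**Theorem 5.3.** *Let $E$ be a smooth and reflexive Banach space, $x\in E$, $\lambda>1$, and $\Pi$ as above. Let $C\subset E$ be nonempty, closed, and convex, and let $\{T_n\}$ be a sequence of cutter mappings of type (P) of $C$ into $E$ with $F\ne\emptyset$. Put $x_1=\Pi(C)$, $a_1=0$, and*
$$
\begin{cases}
c_n(z)=\langle z-T_nx_n,J(x_n-T_nx_n)\rangle;\\
C_n=\{z\in C:c_n(z)\le0\},\qquad D_n=\{z\in C:a_n(z)\le0\};\\
x_{n+1}=\Pi(C_n\cap D_n);\\
a_{n+1}=t_na_n+(1-t_n)c_n,
\end{cases}
$$
*where $t_n\in[0,1]$ is any number for which $[D_{n+1}]_n=[C_n\cap D_n]_n$. Then the following hold:*

(i) *the iteration is well defined, and $\{x_n\}$ converges strongly;*

(ii) *if $\{T_n\}$ satisfies (Z3), then the limit is $\Pi(F)$, a common fixed point with $\|\Pi(F)-x\|\le\lambda\,d(x,F)$.*

*Proof.* We first show (i). Put $A_n=C_n\cap D_n$. Each $c_n$ is nonpositive on $F$, and by induction so is each $a_n$. Thus $F\subset A_n$, and $t_n$ exists by Lemma 5.2 (iv).

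Fix $k$. For $n\ge k$, we have $A_{n+1}\subset D_{n+1}$, so Lemma 5.2 (ii) and (iii) give
$$[A_n]_k=[D_{n+1}]_k\subset[A_{n+1}]_k\subset[F]_k.$$
By (S3), this increasing sequence is eventually equal to some $K\in\mathcal K_k$. By (5.2), $x_{n+1}\in K\setminus K^-$ for all large $n$, and this set has diameter at most $1/k$. As $k$ is arbitrary, $\{x_n\}$ is a Cauchy sequence. Its limit $u$ belongs to $C$ and to every $[F]_k$.

We turn to (ii). Since $x_{n+1}\in C_n$, (2.2) yields
$$\|x_n-T_nx_n\|\le\|x_n-x_{n+1}\|\to0.$$
By (Z3), $u\in F$. Hence $u\in F\cap[F]_k$ for every $k$, that is, $u=\Pi(F)$. The estimate is Lemma 5.2 (i). □

Like (1.1), this iteration evaluates one mapping per step and carries only $x_n$ and one affine inequality to the next step. The choice of $t_n$ requires only $n$, $C$, $a_n$, and $c_n$.

Since $C_n\cap D_n\supset C_1\cap\dots\cap C_n$, the next result shows that no choice of $\Pi$ satisfying Lemma 5.2 (i), and no choice of $\{t_n\}$, can extend Theorem 5.3 to a nonreflexive space.

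**Proposition 5.4.** *Let $E$ be smooth and nonreflexive, $C=E$, $x\in E$, and $\lambda\ge1$. There is a sequence $\{T_n\}$ of cutter mappings of type (P), with $F\ne\emptyset$ and (Z3), which has the following property. If $C_n$ is defined from $x_n$ as in (1.1) and*
$$\|x_{n+1}-x\|\le\lambda\,d(x,C_1\cap\dots\cap C_n)\quad\text{for all }n,$$
*then $\{x_n\}$ has no weak cluster point in $F$.*

*Proof.* By Šmulian's characterization of reflexivity, there are decreasing nonempty closed convex sets $L_n\subset x+B_E$ with empty intersection. Take $q$ with $\|q-x\|>\lambda$, and let $M_n$ be the closed convex hull of $L_n\cup\{q\}$.

A point of $\bigcap_nM_n$ is the limit of a sequence $s_nq+(1-s_n)l_n$ with $s_n\in[0,1]$ and $l_n\in L_n$. If a subsequence of $\{s_n\}$ had a limit below $1$, the corresponding $l_n$ would converge to a point of $\bigcap_nL_n$. Thus $s_n\to1$, and $\bigcap_nM_n=\{q\}$.

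Put $T_nz=z$ for $z\in M_n$. For $z\notin M_n$, put $d=d(z,M_n)$. Since $M_n$ is bounded, separation and the Bishop–Phelps theorem give $v\in S_E$ with $\langle y-z,Jv\rangle\ge d/2$ for all $y\in M_n$. Put $T_nz=z+(d/2)v$.

Then $T_n$ is a cutter mapping of type (P) with $\mathcal F(T_n)=M_n$ and $\|z-T_nz\|=d(z,M_n)/2$. Hence $F=\{q\}$, and (Z3) holds because the sets $M_n$ decrease. Finally, $L_n\subset C_1\cap\dots\cap C_n$, so $\|x_{n+1}-x\|\le\lambda<\|q-x\|$ for all $n$. □

## 6. A hybrid method in spaces with the Kadec–Klee property

In this section, we recover the limit $P_F(x)$ by an explicit method. We relax each new cut and then push the stored half-space inward, in proportion to the change in its normal.

Throughout the section, $E$ is smooth, strictly convex, and reflexive with the Kadec–Klee property, $x\in E$, and $F$ is nonempty, closed, and convex. A *cut* is an affine function $c$ which is nonpositive on $F$ and whose linear part belongs to $S_{E^*}$. If $T$ is a cutter mapping of type (P) with $F\subset\mathcal F(T)$ and $Tw\ne w$, then
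$$c_{T,w}(z)=\frac{\langle z-Tw,J(w-Tw)\rangle}{\|w-Tw\|}$$
is a cut with $c_{T,w}(w)=\|w-Tw\|$.

A *state* is either the triple $(x,0,E)$ or a triple $(y,f,D)$ with
$$y\ne x,\qquad f=\frac{J(y-x)}{\|y-x\|},\qquad F\subset D=\{z:\langle z-y,f\rangle\ge s\}\ \text{ for some }s\ge0.$$
In either case $\|y-x\|\le d(x,D)\le d(x,F)$. Given $\varepsilon>0$ and a cut $c$ with $c(y)>2\varepsilon$, an *$\varepsilon$-step* replaces $(y,f,D)$ by
$$
\begin{cases}
y'=P_{D\cap\{c\le\varepsilon\}}(x);\\
f'=J(y'-x)/\|y'-x\|;\\
D'=\{z:\langle z-y',f'\rangle\ge\frac\varepsilon2\|f'-f\|\}.
\end{cases}
$$

**Lemma 6.1.** *An $\varepsilon$-step produces a state. For fixed $\varepsilon>0$, there is no infinite sequence of consecutive $\varepsilon$-steps.*

*Proof.* The set $D\cap\{c\le\varepsilon\}$ contains $F$, so $y'$ exists. Since $c$ is $1$-Lipschitz, $\|y'-y\|>\varepsilon$. This shows that $y'\ne x$ if $y=x$. If $y\ne x$, the same follows from $\|y'-x\|\ge\|y-x\|$.

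Let $g$ be the linear part of $c$. By (2.1), $y'$ minimizes $f'$ on $D\cap\{c\le\varepsilon\}$. Farkas' lemma gives $f'=\alpha f-\mu g$ with $\alpha,\mu\ge0$, where $\alpha=0$ unless $y'$ is on the boundary of $D$, and $\mu=0$ unless $c(y')=\varepsilon$. For $z\in F$, it follows that
$$\langle z-y',f'\rangle=\alpha\langle z-y',f\rangle+\mu\bigl(c(y')-c(z)\bigr)\ge\mu\varepsilon.$$
If $f=0$, then $\|f'-f\|=1=\mu$. Otherwise $|1-\alpha|=\bigl|\|f'\|-\|\alpha f\|\bigr|\le\mu$, so $\|f'-f\|\le2\mu$. In both cases $F\subset D'$, and we obtain a state.

Suppose that $(y_j,f_j,D_j)$, $j\ge0$, are obtained by consecutive $\varepsilon$-steps. For $j\ge1$, the inclusion $y_{j+1}\in D_j$ gives
$$\|y_{j+1}-x\|\ge\langle y_{j+1}-x,f_j\rangle\ge\|y_j-x\|+\frac\varepsilon2\|f_j-f_{j-1}\|.$$
As $\|y_j-x\|\le d(x,F)$, the numbers $\|y_j-x\|$ converge and $\sum_j\|f_j-f_{j-1}\|<\infty$. By the continuity of $J^{-1}$, the points $y_j=x+\|y_j-x\|J^{-1}f_j$ converge strongly. This contradicts $\|y_{j+1}-y_j\|>\varepsilon$. □

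**Theorem 6.2.** *Let $E$ and $x$ be as above, $C\subset E$ nonempty, closed, and convex, and $\{T_n\}$ a sequence of cutter mappings of type (P) of $C$ into $E$ with $F=\bigcap_n\mathcal F(T_n)\ne\emptyset$ and (D). Let $0<\varepsilon_n\to0$, and start from the state $(x,0,E)$. At stage $n=1,2,\dots$, repeatedly apply the first applicable rule below to the current state $(y,f,D)$, with $w=P_C(y)$:*

(a) *if $\|y-w\|>2\varepsilon_n$, make an $\varepsilon_n$-step with $c_{P_C,y}$;*

(b) *if $\|w-T_iw\|>4\varepsilon_n$ for some $i\le n$, make an $\varepsilon_n$-step with $c_{T_i,w}$;*

(c) *put $x_n=w$ and pass to the next stage.*

*Then every stage is finite, and $\{x_n\}$ converges strongly to $P_F(x)$.*

*Proof.* In (a), the cut exceeds $2\varepsilon_n$ at $y$. The same holds in (b), because $\|y-w\|\le2\varepsilon_n$ there. By Lemma 6.1, every stage ends. At its end,
$$\|x_n-x\|\le d(x,F)+2\varepsilon_n,\qquad\max_{i\le n}\|x_n-T_ix_n\|\le4\varepsilon_n.$$
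By (D), all weak cluster points of $\{x_n\}$ lie in $F$, and Lemma 2.4 applies. □

## 7. Convergence theorems with subgradient projections

We close with applications to convex feasibility problems.

Let $E$ be smooth, strictly convex, and reflexive. Let $g\colon E\to\mathbb R$ be convex, continuous, and bounded on bounded sets, with $\{g\le0\}\ne\emptyset$, and let $h$ be a selection of $\partial g$. The subgradient projection is
$$P_{g,h}(z)=P_{L(z)}(z),\qquad L(z)=\{y:g(z)+\langle y-z,h(z)\rangle\le0\}.$$
By [1, Lemma 5.1], it is a cutter mapping of type (P) with $\hat{\mathcal F}(P_{g,h})=\mathcal F(P_{g,h})=\{g\le0\}$.

**Corollary 7.1.** *Let $\{P_i\}_{i\in\mathcal I}$ be a finite or countable family of such subgradient projections, with common fixed point set $F\ne\emptyset$. Let $r\colon\mathbb N\to\mathcal I$ take every value infinitely often, and put $C=E$ and $T_n=P_{r(n)}$. Then the following hold:*

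(i) *the sequence in Theorem 5.3 converges strongly to $\Pi(F)$;*

(ii) *if $E$ has the Kadec–Klee property, the sequence in Theorem 6.2 converges strongly to $P_F(x)$;*

(iii) *if $E$ is visibly uniformly convex, $\mathcal I$ is finite, and each index occurs in $r$ with bounded gaps, then (1.1) converges strongly to $P_F(x)$.*

*Proof.* The equalities $\hat{\mathcal F}(P_i)=\mathcal F(P_i)$ give (D). Applied along the subsequences on which $r$ is constant, they also give (Z3). Under the assumptions of (iii), (Z2) holds by [1, Lemma 5.2]. Apply Theorems 5.3, 6.2, and 4.2. □

In (iii), visible uniform convexity cannot be replaced by the Kadec–Klee property, even for one constraint.

**Example 7.2.** Let $E=E_{1/5}$, and take $w_n$ from the proof of Lemma 3.3. By (3.4), Lemma 4.1 applies and $1\le r_n\le2$. Define the $1$-Lipschitz convex function
$$g(z)=\sup_n\Bigl(1-\frac{\langle z,Jw_n\rangle}{r_n}\Bigr).$$
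By (3.3), $\langle e_0,Jw_n\rangle\ge1/6$ for all $n$, so $g(24e_0)\le-1$. Since $m_{n+1}\ge1000\,m_n$, (3.3) also gives
$$\langle w_j,Jw_{j+1}\rangle\le-\frac25,\qquad\langle w_j,Jw_n\rangle\ge-\frac1{100}\quad(n\ne j+1).$$
Thus the supremum defining $g(y_{j+1})=g(r_jw_j)$ is attained at $n=j+1$. At $y_1=0$, it is attained at $n=1$.

We may therefore choose a selection $h$ of $\partial g$ with $h(y_n)=-Jw_n/r_n$ for all $n$. Then $L(y_n)=H_n$. By Lemma 4.1, (1.1) with $C=E$, $x=0$, and $T_n=P_{g,h}$ generates $x_{n+1}=r_nw_n$. This sequence does not converge strongly, and its weak limit $0$ is infeasible because $g(0)=1$. For the same data, the methods of Theorems 5.3 and 6.2 converge strongly to feasible points.
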